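# A Stretched-Exponential Prefactor for Optimal Codes under Mismatched Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the prefactor in the mismatched random-coding bound can be improved when its exponent cannot. We give an explicit family of very noisy channels with six inputs, strictly positive transition probabilities, and a small mismatch parameter $\kappa$. On an interval containing most rates below the critical rate, the i.i.d. exponent is the reliability function of these channels, and the best prefactor over all codes is $n^{-1/2}\exp(-\Theta((\kappa^2n)^{1/3}))$ up to constant factors. The $O(n^{-1/2})$ prefactor of Scarlett, Martinez and Guillén i Fàbregas is therefore optimal in this family when $\kappa=0$, but is superpolynomially loose for every small $\kappa\neq0$.

## I. Introduction

Refined random-coding bounds take the form $p_e\le\alpha(n,R)e^{-nE_r(R)}$, where $E_r$ is the random-coding exponent [1] and $\alpha$ is a subexponential prefactor. Altuğ and Wagner [2] obtained polynomially decaying prefactors for discrete memoryless channels (DMCs) under maximum-likelihood (ML) decoding. Scarlett, Martinez and Guillén i Fàbregas [3] extended these to mismatched decoding, with the exponent of Kaplan and Shamai [4]. Below the critical rate, and under a regularity condition, the prefactor in [3] is $O(n^{-1/2})$.

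Later work has found polynomial behavior in several settings. Exact asymptotics for the i.i.d. ensemble and its union bounds were derived in [5], [6]. For symmetric channels under ML decoding, the order of the prefactor above the critical rate is optimal among all codes [7]. Sphere-packing bounds for mismatched decoding were given in [8], [9]. The bound in [9] holds with $O(\frac{\log n}{n})$ corrections to the rate and exponent, which is again the scale of a polynomial prefactor. Below the critical rate, the random-coding exponent is known to be optimal on an interval for the binary symmetric channel [10], [11], but those results do not determine the prefactor.

In this paper, we show that under mismatched decoding the optimal prefactor need not be polynomial. For an explicit family of channels and an interval of rates below the critical rate, we construct codes that improve on the bound of [3] by a factor $\exp(-cn^{1/3})$. We also prove that no code improves on it by more than $\exp(-c'n^{1/3})$. To our knowledge, this is the first DMC without feedback for which a non-polynomial order of the optimal prefactor has been determined at a fixed positive rate.

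The construction is a form of superposition coding, whose usefulness under mismatch is well known [12]. Here the number of layers grows with $n$, and the layers encode an order relation. The margin with which they do so has the same order as the discrepancy of the greater-than matrix [13].

The converse uses the linear-programming method for energy, in the spirit of the sharp Gaussian bounds of Cohn and de Courcy-Ireland [14]. It must also find pairs of codewords for which an antisymmetric statistic is small. At zero rate, Bondaschi, Guillén i Fàbregas and Dalai [15] find such a pair using a Ramsey-type theorem of Komlós. We need a sharp weighted count of these pairs, which is given in Lemma 5. A single positive semidefinite kernel is used there to impose two conditions at once, as is also done in the geometric lemma of [16].

### A. Notation

Bold symbols denote sequences of length $n$, with entries indexed by $t$. Logarithms are natural, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, and $\iota=\sqrt{-1}$. Section III and the Appendix use $O(\cdot)$ only with absolute implied constants.

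## II. Statement of Main Result

A code consists of $M=\lceil e^{nR}\rceil$ equiprobable codewords $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(M)}$. On observing the output $\boldsymbol y$ of a DMC $W$, the decoder selects a message $j$ maximizing $q^n(\boldsymbol x^{(j)},\boldsymbol y)=\prod_tq(x^{(j)}_t,y_t)$, with ties broken uniformly. Let $p_e^*(n,R)$ be the smallest average error probability over all codes.

The i.i.d. exponent for an input distribution $Q$ is
$$E_r(Q,R)=\max_{\rho\in[0,1]}\sup_{s\ge0}\ E_0(\rho,s)-\rho R,$$
$$E_0(\rho,s)=-\log\mathbb E\left[\left(\frac{\mathbb E[q(\overline X,Y)^s\mid Y]}{q(X,Y)^s}\right)^{\rho}\right],$$
where $(X,Y,\overline X)\sim Q(x)W(y|x)Q(\overline x)$. The critical rate $R_{\rm cr}(Q)$ is the largest rate at which $\rho=1$ attains the maximum. We study the optimal prefactor
$$\alpha^*(n,R)\triangleq p_e^*(n,R)\,e^{nE_r(Q,R)}.$$

Our channels have parameters $b\in(0,1)$ and $\kappa\in(-1,1)$. Let $a_0,a_1,a_2$ be the standard basis of $\mathbb R^3$, indexed modulo 3, and set
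$$\mathcal X=\{\pm a_0,\pm a_1,\pm a_2\},\qquad \mathcal Y=\{-b,0,b\}^3,\qquad q(x,y)=1+\langle x,y\rangle.$$
The *lane* of $x=\pm a_u$ is $u(x)=u$. Let $\mu_\kappa$ be the distribution with $\mu_\kappa(\pm b)=\frac{1+\kappa}4$ and $\mu_\kappa(0)=\frac{1-\kappa}2$. Writing $u=u(x)$ and $y(u)=\langle a_u,y\rangle$, define
$$\nu_x(y)=\mu_0\big(y(u)\big)\,\mu_\kappa\big(y(u+1)\big)\,\mu_{-\kappa}\big(y(u-1)\big),$$
$$W(y|x)=\frac{\nu_x(y)\,q(x,y)^2}{1+\eta},\qquad \eta\triangleq\frac{b^2}2. \tag{1}$$

Thus a sign is sent over one of three lanes, and the two idle lanes output pure noise. The next lane is noisier than the previous one when $\kappa>0$, and the decoder ignores this imbalance. When $\kappa=0$, $\nu_x$ does not depend on $x$ and the decoder is ML.

From now on $Q$ is uniform on $\mathcal X$, and
$$h\triangleq\tfrac14\big[(1+b)\log(1+b)+(1-b)\log(1-b)\big].$$
Note that $\eta/2\le h\le\eta$ and $h=\eta/2+O(\eta^2)$. Both $W$ and $q$ are strictly positive, and $(W,q,Q)$ is regular in the sense of [3]. Hence [3, Thm. 1] gives a prefactor of order $n^{-1/2}$ for $R\le R_{\rm cr}(Q)$.

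**Theorem 1.** *For the channel and metric above, $R_{\rm cr}(Q)=h$, and $E_r(Q,R)=\log(1+\eta)-R$ for $R\le h$.*

*Moreover, for every $\delta\in(0,\frac12)$ there exists $\epsilon>0$ with the following property. For each $b\in(0,\epsilon]$ there are constants $K$ and $n_0$ such that*
$$\frac{\eta}{16\sqrt n}\exp\Big(-5(\kappa^2n)^{1/3}\Big)\ \le\ \alpha^*(n,R)\ \le\ \frac K{\sqrt n}\exp\Big(-\frac{h^2}{32}(\kappa^2n)^{1/3}\Big) \tag{2}$$
*for all $|\kappa|\le\epsilon$, all $R\in[\delta h,(1-\delta)h]$, and all $n\ge n_0$.*

*Proof:* The proof occupies Section III. ∎

On this interval, $E_r(Q,R)$ is the mismatched reliability function, so no other input distribution or multi-letter ensemble has a larger exponent. The exponent does not depend on $\kappa$. Nevertheless, for each fixed $\kappa$ with $0<|\kappa|\le\epsilon$,
$$-\log p_e^*(n,R)=nE_r(Q,R)+\Theta(n^{1/3}).$$
Since (2) is uniform in $\kappa$, it also locates the transition. If $\kappa=\kappa_n$ varies with $n$, the order $n^{-1/2}$ in [3] is optimal if and only if $\kappa_n\sqrt n$ is bounded.

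The two constants multiplying $(\kappa^2n)^{1/3}$ do not match, and we make no claim about rates above the critical rate.

## III. Proof of Theorem 1

Except in (3) and Lemma 3, which hold for all parameter values, we assume $b,|\kappa|\le\epsilon$. The constant $\epsilon$ is taken sufficiently small in terms of $\delta$ alone. The phrase "for large $n$" refers to a threshold depending only on $\delta$ and $b$.

Let $\omega(x,\overline x)\in\{0,1,-1\}$ be the residue of $u(\overline x)-u(x)$ modulo 3. For two sequences $\boldsymbol x,\overline{\boldsymbol x}$, let $\Delta$ be their Hamming distance, and define
$$\tau=\sum_t\langle x_t,\overline x_t\rangle,\qquad \Omega=\sum_t\omega(x_t,\overline x_t),\qquad B=\prod_t\big(1+\eta\langle x_t,\overline x_t\rangle\big).$$
We write $\tau_{ij}$, $\Omega_{ij}$ and so on when the sequences are $\boldsymbol x^{(i)},\boldsymbol x^{(j)}$. Finally, set
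$$r\triangleq(\kappa^2n)^{1/3}.$$

The idea is that mismatch reduces a pairwise error probability by roughly $\exp(-c\kappa^2\Omega^2/n)$, whatever the sign of $\Omega$. A code can keep $|\Omega|$ of order $n/k$ for all but a fraction $2^{-k}$ of its pairs, and it cannot do much better. Balancing $k$ against $\kappa^2n/k^2$ gives $k\approx r$.

Section III-A contains the lemmas. The upper and lower bounds in (2) are proved in Sections III-B and III-C.

### A. Preliminary Results

As in [3], the factor $n^{-1/2}$ in the upper bound comes from the following result.

**Lemma 1** ([17, Lemma 47])**.** *Let $Z$ be a sum of independent random variables whose variances sum to $\sigma^2>0$ and whose third absolute central moments sum to $T<\infty$. For every real $v$,*
$$\mathbb E\big[e^{-Z}\mathbf 1\{Z>v\}\big]\le2\Big(\frac{\log2}{\sqrt{2\pi}}+\frac{12T}{\sigma^2}\Big)\frac{e^{-v}}\sigma.$$

For $x,\overline x\in\mathcal X$, define
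$$\lambda(s)=\log\sum_yW(y|x)\Big(\frac{q(\overline x,y)}{q(x,y)}\Big)^s,\qquad V_s(y|x,\overline x)=e^{-\lambda(s)}W(y|x)\Big(\frac{q(\overline x,y)}{q(x,y)}\Big)^s.$$
Then $\lambda'(s)$ and $\lambda''(s)$ are the mean and variance of $\log\frac{q(\overline x,Y)}{q(x,Y)}$ under $V_s$.

**Lemma 2.** *For all $x,\overline x$,*
$$e^{\lambda(1)}=\frac{1+\eta\langle x,\overline x\rangle}{1+\eta},\qquad \lambda'(1)=\kappa h\,\omega(x,\overline x). \tag{3}$$
*If $x\ne\overline x$ and $s\in[\frac12,\frac32]$, then*
$$\eta\le\lambda''(s)\le5\eta. \tag{4}$$
*There is an absolute constant $C_0$ such that, for all $x,\overline x$ and $|s-1|\le\epsilon$,*
$$\mathbb E_{V_s}[\log q(x,Y)]\ge\eta\big(\tfrac12+\langle x,\overline x\rangle\big)-C_0\epsilon\eta. \tag{5}$$

*Proof:* Under $\nu_x$, the coordinates of $Y$ are independent and symmetric, and coordinate $u(x)$ has variance $\eta$. Hence
$$(1+\eta)e^{\lambda(1)}=\mathbb E_{\nu_x}[q(x,Y)q(\overline x,Y)]=1+\eta\langle x,\overline x\rangle.$$

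If $\overline x=x$, then $\lambda\equiv0$. If $\overline x=-x$, then $V_1$ is even in $y$ and the log-ratio is odd, so $\lambda'(1)=0$. If $\omega(x,\overline x)=\pm1$, then $V_1(y|x,\overline x)=\nu_x(y)q(x,y)q(\overline x,y)$ is a product distribution. Under it, $\log q(x,Y)$ has mean $h$ and $\log q(\overline x,Y)$ has mean $(1\pm\kappa)h$. This proves (3).

For $s\in[\frac12,\frac32]$, Taylor expansion gives
$$V_s(y|x,\overline x)=\nu_x(y)\big(1+\langle(2-s)x+s\overline x,y\rangle+O(b^2)\big),$$
$$\log q(x,y)=\langle x,y\rangle-\tfrac12\langle x,y\rangle^2+O(b^3).$$
The covariance matrix of $\nu_x$ is $\eta I+O(\epsilon\eta)$, and $b^3=O(\epsilon\eta)$. Therefore
$$\lambda''(s)=\eta\|x-\overline x\|^2+O(\epsilon\eta),$$
$$\mathbb E_{V_s}[\log q(x,Y)]=\eta\big(\tfrac32-s+s\langle x,\overline x\rangle\big)+O(\epsilon\eta).$$
Since $\|x-\overline x\|^2\in\{2,4\}$ for $x\ne\overline x$, these imply (4) and (5). ∎

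The next lemma proves the first assertion of Theorem 1.

**Lemma 3.** *We have $R_{\rm cr}(Q)=h$, and $E_r(Q,R)=\log(1+\eta)-R$ for $R\le h$.*

*Proof:* Since $\sum_{\overline x}Q(\overline x)q(\overline x,y)=1$, we have
$$E_0(\rho,1)=\log(1+\eta)-\log\mathbb E_{\nu_x}\big[q(x,Y)^{2-\rho}\big]$$
for any $x$. At $\rho=1$, this function has value $\log(1+\eta)$ and derivative $h$.

Let $\widetilde{\mathbb E}$ denote expectation under the distribution $Q(x)\nu_x(y)q(x,y)Q(\overline x)q(\overline x,y)$. Then $\widetilde{\mathbb E}[\log q(X,Y)]=h$. By (3) and the antisymmetry of $\omega$, also $\widetilde{\mathbb E}[\log q(\overline X,Y)]=h$. Applying Jensen's inequality twice,
$$(1+\eta)e^{-E_0(\rho,s)}=\widetilde{\mathbb E}\Big[q(X,Y)^{1-\rho s}\,\widetilde{\mathbb E}\big[q(\overline X,Y)^{s-1}\mid Y\big]^\rho\Big]\ge e^{(1-\rho)h}.$$
It follows that
$$E_0(\rho,s)-\rho R\le\log(1+\eta)-R-(1-\rho)(h-R).$$
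Thus $\rho=s=1$ is optimal for $R\le h$. For $R>h$, the choice $s=1$ is still optimal at $\rho=1$, and the derivative computed above shows that decreasing $\rho$ gives a strict improvement. ∎

For the lower bound we use the error events
$$\mathcal E(\boldsymbol x,\overline{\boldsymbol x})=\Big\{\boldsymbol y:\ q^n(\overline{\boldsymbol x},\boldsymbol y)>q^n(\boldsymbol x,\boldsymbol y)\ge e^{\eta(n/2+\tau)-(C_0+1)\epsilon\eta n}\Big\}, \tag{6}$$
and we write $\gamma(\boldsymbol x,\overline{\boldsymbol x})=W^n(\mathcal E(\boldsymbol x,\overline{\boldsymbol x})\mid\boldsymbol x)$.

**Lemma 4.** *The following hold for large $n$.*

1. *Every pair of sequences with $\Delta\ge1/\eta$ satisfies*
$$\gamma\ge\frac{B}{\sqrt n\,(1+\eta)^n}\exp\Big(-\frac{\eta\kappa^2\Omega^2}{2\Delta}\Big), \tag{7}$$
*and consequently*
$$\gamma\ge\exp\big(\eta\tau-\eta n-O(\epsilon\eta n)\big). \tag{8}$$

2. *There is a number $\Gamma=\exp(\eta n/2+O(\epsilon\eta n))$ such that any three sequences at pairwise distances at least $1/\eta$ satisfy*
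$$W^n\big(\mathcal E_{ij}\cap\mathcal E_{ik}\mid\boldsymbol x^{(i)}\big)\le\Gamma\,\gamma_{ij}\,\gamma_{jk}. \tag{9}$$

*Proof:* Let $\Lambda(s)$ be the sum of the functions $\lambda(s)$ for the pairs $(x_t,\overline x_t)$. By Lemma 2,
$$e^{\Lambda(1)}=\frac{B}{(1+\eta)^n},\qquad \Lambda'(1)=\kappa h\Omega,\qquad \eta\Delta\le\Lambda''\le5\eta\Delta\ \text{ on }[\tfrac12,\tfrac32].$$
Since $|\Omega|\le\Delta$ and $h\le\eta$, there is an $s$ with $|s-1|\le\epsilon$ and $\Lambda'(s)=0$. The lower bound on $\Lambda''$ gives
$$\Lambda(s)\ge\Lambda(1)-\frac{\Lambda'(1)^2}{2\eta\Delta}\ge\Lambda(1)-\frac{\eta\kappa^2\Omega^2}{2\Delta}. \tag{10}$$

Let $V_s^n$ be the corresponding product distribution, and set $D=\log\frac{q^n(\overline{\boldsymbol x},\boldsymbol Y)}{q^n(\boldsymbol x,\boldsymbol Y)}$. Under $V_s^n$, the variable $D$ has mean zero and variance $\sigma^2\in[1,5\eta n]$. Each of its independent summands lies within $5b$ of its mean. By the Berry–Esseen theorem, the distribution function of $D/\sigma$ is within $5b/\sigma$ of the standard normal one. The normal density exceeds $0.24$ on $[0,1]$, so for small $\epsilon$,
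$$V_s^n(0<D\le1)\ge\frac{0.24-10b}\sigma\ge\frac4{\sqrt n}.$$

By (5) and Hoeffding's inequality, the last inequality in (6) fails with $V_s^n$-probability at most $\exp(-\epsilon^2\eta n/9)$. This is at most $1/\sqrt n$ for large $n$. Since $W^n=V_s^ne^{\Lambda(s)-sD}$ and $e^s\le3$, we obtain $\gamma\ge e^{\Lambda(s)}/\sqrt n$. Together with (10), this proves (7). The bound (8) follows because $B\ge e^{\eta\tau-\eta^2n}$ and $\kappa^2\Omega^2/\Delta\le\epsilon^2n$.

For the second part, abbreviate $q^n(\boldsymbol x^{(i)},\boldsymbol y)$ by $q_i$. On $\mathcal E_{ij}\cap\mathcal E_{ik}$,
$$q_i^2\le q_jq_k\le q_iq_jq_k\exp\big(-\eta n/2-\eta\tau_{ik}+O(\epsilon\eta n)\big).$$
For any three letters,
$$\mathbb E_{\nu_x}[q(x,Y)q(x',Y)q(x'',Y)]=1+\eta\big(\langle x,x'\rangle+\langle x,x''\rangle+\langle x',x''\rangle\big)+O(\epsilon\eta).$$
Substituting the first of these into the $n$-fold product of (1), summing over all $\boldsymbol y$ and using the second, we get
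$$W^n\big(\mathcal E_{ij}\cap\mathcal E_{ik}\mid\boldsymbol x^{(i)}\big)\le\exp\big(\eta\tau_{ij}+\eta\tau_{jk}-\tfrac32\eta n+O(\epsilon\eta n)\big).$$
Applying (8) to $\gamma_{ij}$ and $\gamma_{jk}$ gives (9). ∎

The last lemma is the main step of the converse. It shows that pairs with small $|\Omega|$ carry substantial $B$-weight in every sufficiently large code.

**Lemma 5.** *Let $\eta\le1/128$, and let $n$ be sufficiently large in terms of $\eta$. For any $N\ge\eta^{-64\eta^2n}$ sequences in $\mathcal X^n$ and any $\theta\in[0,\eta^2/6]$,*
$$\sum_{i\ne j}B_{ij}\,\mathbf 1\{\eta\theta^2\Omega_{ij}^2\le1\}\ \ge\ \frac\eta2\,N^2e^{-3\theta n}. \tag{11}$$

*Proof:* This is given in the Appendix. ∎

### B. Proof of the Upper Bound

Set $k=\lfloor r\rfloor+1$ and $\ell=\lfloor n/k\rfloor\ge n/(2k)$. Divide the first $k\ell$ positions into $k$ blocks of length $\ell$. We generate a code as follows, with all random choices independent.

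1. For each $j\le k$, each string $w\in\{0,1\}^{j-1}$ and each position $t$ in block $j$, draw $U_{w,t}$ uniformly from $\mathbb Z_3$. These variables are shared by all messages.
2. Give each message a uniform label $\beta\in\{0,1\}^k$.
3. At position $t$ in block $j$, a message with label $\beta$ uses lane $U_{\beta_1\cdots\beta_{j-1},t}+\beta_j \pmod 3$, with its own uniform sign.
4. Fill the remaining $n-k\ell$ positions of each codeword i.i.d. according to $Q$.

Each codeword has distribution $Q^n$, as in [3]. Only the dependence between codewords has changed.

Fix two messages and condition on their labels $\beta,\overline\beta$. Let $\boldsymbol X,\overline{\boldsymbol X}$ be their codewords, and let $\boldsymbol Y$ be the output when $\boldsymbol X$ is sent. The triples $(X_t,\overline X_t,Y_t)$ are independent across $t$. Set
$$D=\log\frac{q^n(\overline{\boldsymbol X},\boldsymbol Y)}{q^n(\boldsymbol X,\boldsymbol Y)},\qquad \overline\Lambda(s)=\log\mathbb E[e^{sD}].$$
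Given the lanes, averaging over the signs makes $\langle X_t,\overline X_t\rangle$ have mean zero. Hence (3) yields
$$\overline\Lambda(1)=-n\log(1+\eta),\qquad \overline\Lambda'(1)=\kappa h\sum_t\mathbb E[\omega(X_t,\overline X_t)].$$

If $\beta=\overline\beta$, the last sum is zero. Otherwise, let $j$ be the first index at which the labels differ. The lane difference is zero before block $j$, equals $\overline\beta_j-\beta_j$ throughout block $j$, and is uniform on $\mathbb Z_3$ afterwards. Therefore $|\overline\Lambda'(1)|=|\kappa|h\ell$.

The summands of $D$ are bounded by one in absolute value, so $\overline\Lambda''\le n$. The choice $s=1-\overline\Lambda'(1)/n\in[\frac12,\frac32]$ thus gives
$$\overline\Lambda(s)\le-n\log(1+\eta)-\frac{\overline\Lambda'(1)^2}{2n}. \tag{12}$$

Now tilt the joint distribution by $e^{sD-\overline\Lambda(s)}$, and let $\mathbb E_s$ denote the resulting expectation. The event $X_t\ne\overline X_t$ has probability at least $\frac12$ before tilting, and hence at least $e^{-3}/2$ afterwards. By (4) and the law of total variance, the tilted variance of $D$ is at least $e^{-3}\eta n/2$. Since the summands are bounded, Lemma 1 with $Z=sD$ and $v=-1$ gives
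$$\mathbb P[D\ge0]=e^{\overline\Lambda(s)}\,\mathbb E_s\big[e^{-sD}\mathbf 1\{D\ge0\}\big]\le\frac{K_1}{\sqrt n}e^{\overline\Lambda(s)},$$
where $K_1$ depends only on $b$.

Two labels coincide with probability $2^{-k}$. Using (12), the union bound and $M-1\le e^{nR}$, we conclude that
$$\alpha^*(n,R)\le\frac{K_1}{\sqrt n}\Big(2^{-k}+\exp\Big(-\frac{h^2\kappa^2n}{8k^2}\Big)\Big).$$
If $r\ge1$, then $r\le k\le2r$, and the term in parentheses is at most $2e^{-h^2r/32}$. If $r<1$, it is at most $2\le4e^{-h^2r/32}$. The upper bound in (2) follows with $K=4K_1$.

### C. Proof of the Lower Bound

Set $A=M(1+\eta)^{-n}\ge e^{-nE_r(Q,R)}$. Since $R\le(1-\delta)h$, we have for large $n$ that
$$A\le\exp\big(-\tfrac12(1+\delta)\eta n+O(\epsilon\eta n)\big). \tag{13}$$
If $\epsilon$ is small in terms of $\delta$, it follows that $4A\Gamma\le\frac12$ for large $n$.

Consider any code. Let $p_e$ be its average error probability, and let $p_{e,i}$ be the error probability given message $i$. If $p_e>A$, there is nothing to prove. Otherwise the set
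$$\mathcal I=\{i:p_{e,i}\le2A\}$$
has size $N\ge M/2$ by Markov's inequality.

We first check that $\Delta_{ij}\ge1/\eta$ for distinct $i,j\in\mathcal I$. All transition probabilities exceed $1/100$ when $\epsilon$ is small. If $y_t=b\,x_t^{(j)}$ at every position where the two codewords differ, then message $j$ has a metric at least as large as that of message $i$. Thus $p_{e,i}\ge\frac12\,100^{-\Delta_{ij}}$. By (13), this rules out $\Delta_{ij}<1/\eta$ for large $n$.

Lemma 4 therefore applies throughout $\mathcal I$. Combining $\gamma_{ij}\le p_{e,i}\le 2A$ with (8) and (13) gives
$$\tau_{ij}\le\tfrac12(1-\delta)n+O(\epsilon n)\le n/2.$$
Since $\tau_{ij}\ge n-2\Delta_{ij}$, we in fact have
$$\Delta_{ij}\ge n/4. \tag{14}$$

Next we show that the union bound over the events (6) is tight to within a factor of two:
$$\sum_{j\in\mathcal J}\gamma_{ij}\le2p_{e,i}\qquad\text{for all }i\in\mathcal I\text{ and }\mathcal J\subseteq\mathcal I\setminus\{i\}. \tag{15}$$
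We use induction on $|\mathcal J|$, simultaneously for all $i$. The empty set is trivial. For nonempty $\mathcal J$, Bonferroni's inequality and (9) give
$$p_{e,i}\ge\sum_{j\in\mathcal J}\gamma_{ij}\Big(1-\Gamma\sum_{k\in\mathcal J\setminus\{j\}}\gamma_{jk}\Big).$$
The induction hypothesis, applied to message $j$ and the set $\mathcal J\setminus\{j\}$, bounds the inner sum by $2p_{e,j}\le4A$. Since $4A\Gamma\le\frac12$, this proves (15).

Finally, we apply Lemma 5 to the codewords indexed by $\mathcal I$, with $\theta=r/n$. We have $\theta\le\eta^2/6$ for large $n$. The condition on $N$ also holds for large $n$, because $N\ge\frac12e^{\delta\eta n/2}$ and $64\eta\log(1/\eta)\le\delta/4$ for small $\epsilon$.

By (14), every pair counted in (11) satisfies
$$\frac{\eta\kappa^2\Omega_{ij}^2}{2\Delta_{ij}}\le2r.$$
Indeed, the left side is zero if $\kappa=0$, and is at most $2\kappa^2/(\theta^2n)=2r$ otherwise. Using (15), (7) and (11) in turn,
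$$p_e\ge\frac1{2M}\sum_{\substack{i,j\in\mathcal I\\ i\ne j}}\gamma_{ij}\ge\frac{e^{-2r}}{2M\sqrt n\,(1+\eta)^n}\cdot\frac\eta2N^2e^{-3r}\ge\frac{\eta}{16\sqrt n}\,e^{-5r}A.$$
This is the lower bound in (2), and Theorem 1 is proved. ∎

## Appendix

We prove Lemma 5 in two steps. The first replaces $B$ by a non-negative kernel with a small diagonal. The second multiplies it by a kernel that is positive only when $|\Omega|$ is small and $\tau$ is not too negative.

For a Hermitian kernel $G$ on $\mathcal X^n$, write $G\succeq0$ if it is positive semidefinite, and $G\succeq1$ if subtracting the constant kernel $1$ leaves a positive semidefinite kernel. Both classes are closed under averages and, by the Schur product theorem, under pointwise products. If $G\succeq1$, then $\sum_{i,j}G_{ij}\ge N^2$ for any $N$ sequences.

### A. Truncating $B$

Let $S_k$ be the $k$-th elementary symmetric polynomial in the numbers $c_t=\langle x_t,\overline x_t\rangle\in\{0,\pm1\}$. Then $S_k\succeq0$, $S_0=1$, $S_1=\tau$, and $B=\sum_k\eta^kS_k$.

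Let $L$ be the smallest even integer with $L\ge64\eta^2n$, and define
$$\xi=e^{-\eta^2n},\qquad \tau_0=2\sqrt{Ln}\ge16\eta n,\qquad F=\xi+\sum_{k=0}^L\eta^kS_k.$$
Clearly $F\succeq1$. We claim that for large $n$:

- **(a)** $F\ge0$ for every pair of sequences;
- **(b)** $F\le B+2\xi$ whenever $\tau\ge-\tau_0$;
- **(c)** $F(\boldsymbol x,\boldsymbol x)\le\xi N$.

We begin with a tail bound. Let $P(z)=\prod_t(1+zc_t)=\sum_kS_kz^k$. The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ and Cauchy's estimate on the circle $|z|=2\eta$ give
$$\eta^k|S_k|\le2^{-k}\exp\big(2\eta|\tau|+2\eta^2n\big).$$
Put $L'=\max\{L,\lfloor\tau^2/(4n)\rfloor\}$. Then
$$2\eta|\tau|\le4\eta\sqrt{n(L'+1)}\le\tfrac12(L'+1)+8\eta^2n.$$
Since $\log2-\frac12>0.19$, we obtain for large $n$ that
$$\sum_{k>L'}\eta^k|S_k|\le\exp\big(-0.19L'+\tfrac12+10\eta^2n\big)\le\xi. \tag{16}$$

*Case $|\tau|\le\tau_0$.* Here $L'=L$, so (16) gives $0<B\le F\le B+2\xi$.

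*Case $\tau>\tau_0$.* Here $L\le L'\le\tau^2/(4n)$. Let $m\le n$ be the number of nonzero $c_t$. Comparing coefficients in $(1-z^2)P'(z)=(\tau-mz)P(z)$ yields
$$(k+1)S_{k+1}=\tau S_k-(m-k+1)S_{k-1}.$$
We deduce that $kS_k\ge\frac\tau2S_{k-1}>0$ for $1\le k\le L'$. This is clear for $k=1$, and if it holds for some $k<L'$, then
$$(k+1)S_{k+1}\ge\Big(\tau-\frac{2nk}\tau\Big)S_k\ge\frac\tau2S_k.$$
Thus $S_0,\dots,S_{L'}$ are positive, and (16) gives
$$0\le F\le\xi+\sum_{k\le L'}\eta^kS_k\le B+2\xi.$$

*Case $\tau<-\tau_0$.* Applying the previous case to the numbers $-c_t$ shows that $d_k=(-\eta)^kS_k$ is positive for $k\le L'$. By Newton's inequalities, the ratio $d_k/d_{k-1}$ is non-increasing in this range.

If $d_L\ge d_{L-1}$, then $d_0\le\dots\le d_L$. Since $L$ is even,
$$F-\xi=d_0+(d_2-d_1)+\dots+(d_L-d_{L-1})\ge0.$$
Otherwise $d_L\ge\dots\ge d_{L'}$, so that $\sum_{L<k\le L'}(-1)^kd_k\le0$. Then (16) gives
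$$F\ge\xi+\sum_{k\le L'}\eta^kS_k\ge B>0.$$
This completes the proof of (a) and (b).

For (c), we have $L\le\eta n$ for large $n$, and hence
$$\sum_{k\le L}\eta^k\binom nk\le\sum_{k\le L}\frac{(\eta n)^k}{k!}\le\Big(\frac{e\eta n}L\Big)^L\le\Big(\frac e{64\eta}\Big)^L\le\eta^{-2}e^{-3L}N.$$
The last step uses $L\le64\eta^2n+2$ and the assumption on $N$. Since $L\ge64\eta^2n$ and $N\ge2$, (c) follows for large $n$.

### B. Localizing $\Omega$

The kernel
$$Z=\sum_t\exp\Big(\frac{2\pi\iota}3\big(u(\overline x_t)-u(x_t)\big)\Big)$$
and its complex conjugate are positive semidefinite, and $\operatorname{Im}Z=\frac{\sqrt3}2\Omega$. Set $\zeta=\frac2{\sqrt3}\operatorname{Re}Z$, so that $\zeta\le\frac32n$ and $\zeta\pm\iota\Omega\succeq0$.

By convexity, $\zeta+\iota v\Omega\succeq0$ for all $v\in[-1,1]$. Expanding the exponential as a power series gives
$$\exp\big(\theta(\zeta+\iota v\Omega)\big)\succeq1,\qquad v\in[-1,1]. \tag{17}$$

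We use the classical band-limited function
$$g(w)=\frac\pi4\int_{-1}^1\cos\Big(\frac{\pi v}2\Big)e^{\iota vw}\,dv.$$
It is the characteristic function of a symmetric probability density on $[-1,1]$. Thus it is real, $|g|\le1$, and direct integration gives
$$\big(1-(2w/\pi)^2\big)g(w)=\cos w.$$
Averaging (17) over this density, and over $v=\pm1$, shows respectively that
$$G_1=e^{\theta\zeta}g(\theta\Omega)\succeq1,\qquad G_2=e^{\theta\zeta}\cos(\theta\Omega)\succeq1.$$
Since $F\succeq1$ and $\tau\succeq0$, the kernel
$$H=FG_1G_2+\frac\tau{\tau_0}FG_1^2=FG_1^2\left(1+\frac\tau{\tau_0}-\Big(\frac{2\theta\Omega}\pi\Big)^2\right)$$
satisfies $H\succeq1$.

By (a), $FG_1^2\ge0$. Also $1+\tau/\tau_0\le1+1/(16\eta)\le1/(8\eta)$. Hence $H$ can be positive only if
$$\tau>-\tau_0\qquad\text{and}\qquad \eta\theta^2\Omega^2\le\pi^2/32<1,$$
and in all cases $H\le\eta^{-1}e^{3\theta n}F$. Applying (b) off the diagonal and (c) on it,
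$$N^2\le\sum_{i,j}H_{ij}\le\frac{e^{3\theta n}}\eta\Big(3\xi N^2+\sum_{i\ne j}B_{ij}\mathbf 1\{\eta\theta^2\Omega_{ij}^2\le1\}\Big).$$
Since $3\theta\le\eta^2/2$, we have $3\xi\le\frac\eta2e^{-3\theta n}$ for large $n$. Rearranging gives (11). ∎
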